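# A Rank-One Criterion for Path Following with an Unknown Input Gain and Intermittent State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that receives state feedback only inside a ball cannot observe how its actuators behave elsewhere. This paper determines which state-dependent actuator errors can still be learned. The system is first order and fully actuated, it moves in a bounded workspace, and its bounded input can overcome the drift. The drift and the input gain are unknown time-invariant Lipschitz functions with known bounds, and the gain takes values in a known closed matrix group.

For a small disturbance bound $\bar d$ and a periodic path that leaves every narrowest slab containing the ball, the least achievable ultimate tracking error has one of three behaviors. It is of order $\bar d$ if the complexified Lie algebra of the group contains no rank-one matrix. It is bounded away from zero if the real Lie algebra contains one. Otherwise, it lies between two fractional powers of $\bar d$.

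For a planar agent with unknown heading and speed errors in a smooth workspace, the exact exponent is shown to be a harmonic measure. The upper bounds are attained by a switched controller that returns from every excursion. At the cost of a logarithmic factor, polynomially many excursions suffice.

## I. Introduction

Dead reckoning is only as accurate as the model that turns commands into motion. That model often varies with location. For example, magnetic anomalies rotate the commanded heading, and terrain changes the commanded speed. When state feedback is confined to one region, such effects are never measured at the places where they matter.

Chen, Bell, Deptula, and Dixon [1] showed that a path outside the feedback region can be followed with bounded error if the agent returns often enough. Their predictor uses the exact drift and an identity input gain. Any model error must be absorbed in the disturbance bound, so the guaranteed error does not vanish with the true disturbance. Later results improve the re-entry geometry [2] or learn a parametrized model while feedback is available [3], [4]. Unknown nonparametric dynamics are treated in [5] with the state measured along the trajectory, and signal recovery is treated in [6] with known dynamics. In this paper, neither a parametrization nor a measurement is available along the path.

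The error observed at the end of a run also carries information. It is used in [7] to calibrate constant odometry parameters. The closest work is motion tomography [8], [9], which estimates an unknown current from the endpoints of trajectories. The convergence result in [9] assumes a known input gain and a good initial estimate. An unknown gain raises a different difficulty, because an agent that moves along a distorted copy of the intended route may return exactly as predicted.

This difficulty is familiar from realization theory, where minimal systems with identical input-output behavior differ by a change of coordinates [10]. Finite-dimensional versions occur in self-calibration (cf. [11]). If the gain belongs to a matrix group $H$, the relevant changes of coordinates are the maps whose Jacobian lies in $H$. The role of real and complex rank-one matrices in the rigidity of such maps is classical in differential geometry [12] and in the theory of Korn-type inequalities [13]–[15]. Those algebraic conditions are borrowed here.

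The contribution of this paper is to show that these conditions decide a minimax control problem with disturbances, input limits, and a workspace constraint. Under the assumptions in Sections II and III, Theorem 1 classifies every closed group $H$. For example, unknown heading and speed errors allow an error of order $\bar d$ in three dimensions. In the plane, either error alone also allows order $\bar d$. Together they force a fractional power of $\bar d$, which Theorem 2 computes for smooth workspaces. The main step, Lemma 1, converts approximate agreement of return errors into an approximate change of coordinates without loss in order. The lower bounds apply to every causal controller that keeps the agent in the workspace, even when the drift is known to vanish.

Sections II and III introduce the model and the objective. The controller is designed in Section IV, and the classification is proved in Section V. Section VI gives the planar exponent, and Section VII bounds the number of excursions. A rigidity estimate is proved in the Appendix.

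## II. System Model

Let $n\ge2$ and consider

$$\dot x=f(x)+G(x)v(t)+d(t),\qquad |v(t)|\le\bar v,\quad |d(t)|\le\bar d, \tag{1}$$

where $x,v,d\in\mathbb R^n$ are the state, the input, and a measurable disturbance. The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $B_s(x)$ is the open ball of radius $s$ about $x$, with $B_s\triangleq B_s(0)$. Let $H$ be a known closed subgroup of $GL(n,\mathbb R)$ with Lie algebra $\mathfrak h$, and let $\mathfrak h_{\mathbb C}\triangleq\mathfrak h+i\mathfrak h$.

**Assumption 1.** The plant $P=(f,G)$ is an unknown member of the class $\mathcal P$ of all pairs of $c$-Lipschitz maps $f:\mathbb R^n\to\mathbb R^n$ and $G:\mathbb R^n\to H$ with $|f|\le\bar f$ and $|G|,|G^{-1}|\le\bar g$. The constants $c>0$, $\bar f\ge0$, $\bar g>1$, and $\bar d$ are known.

**Assumption 2.** The input bound satisfies $\bar v\ge\bar g(\bar f+1)$, so every plant can move at unit speed in every direction.

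**Assumption 3.** The workspace $\Omega$ is bounded, open, and connected. The feedback region is $\mathcal F\triangleq\overline{B_r}\subset\Omega$, and $x(0)=0$. The controller receives $x(t)$ when $x(t)\in\mathcal F$ and a blank symbol otherwise.

## III. Control Objective

As in [1], the desired path is joined to the feedback region by a switching trajectory $\bar x_d:[0,\infty)\to\Omega$. Here $\bar x_d$ is 1-Lipschitz and $T$-periodic, and it rests at the origin on $[T_0,T]$ for some $T_0<T$. Its range $\Gamma$ is not contained in $\mathcal F$. The path is called *wide* if

$$\max_{p\in\Gamma}|\xi^Tp|>r\quad\text{for every unit vector }\xi.$$

For instance, a planar path that encircles $\mathcal F$ is wide.

A controller is a causal map from measurements to inputs. It is *safe* if, for every plant and disturbance, the closed loop has a solution on $[0,\infty)$ and every solution remains in $\Omega$. With the tracking error $e\triangleq x-\bar x_d$, the least achievable ultimate bound is

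$$\mathcal E(\bar d)\triangleq\inf_{\text{safe controllers}}\ \sup\ \limsup_{t\to\infty}|e(t)|,$$

where the supremum is over plants, disturbances, and closed-loop solutions.

Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on the fixed data and on fixed auxiliary choices, but not on $\bar d$, on the tolerance $\eta$ introduced below, or on the plants.

## IV. Controller and Update Law Design

The mismatch of two plants $P=(f,G)$ and $\tilde P=(\tilde f,\tilde G)$ is

$$m(x)\triangleq|f(x)-\tilde f(x)|+\bar v\,|G(x)-\tilde G(x)|.$$

With $\lambda\triangleq c(1+\bar v)$, the right side of (1) is $\lambda$-Lipschitz in $x$, and $m$ is $2\lambda$-Lipschitz.

A *route* is a 1-Lipschitz curve $\sigma:[0,\tau]\to\mathbb R^n$ with $\sigma(0)=0$. The undisturbed plant $P$ follows it under the admissible input

$$v^{P,\sigma}\triangleq G(\sigma)^{-1}\big(\dot\sigma-f(\sigma)\big). \tag{2}$$

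Let $y^\sigma$ denote the undisturbed response of $\tilde P$ to this input, starting at the origin. Inside $\mathcal F$, the homing law based on $P$ is

$$v=-G(x)^{-1}\Big(f(x)+\frac{x}{\max\{|x|,\bar d\}}\Big). \tag{3}$$

Fix $r'\in(0,r)$ and a compact set $K_*$ with $\mathcal F\cup\Gamma\subset K_*\subset\Omega$. Choose a connected finite union of open balls $\mathcal D\supset K_*$ whose closure lies in $\Omega$. Choose $\ell>T$ so that each point of $\mathcal D$ is joined to the origin in $\mathcal D$ by a curve shorter than $\ell$. Define

$$L\triangleq4\ell+4,\qquad \Lambda\triangleq Le^{\lambda L},\qquad \eta\triangleq7\Lambda\bar d,\qquad\gamma\triangleq8\lambda\Delta,$$

where $\Delta\in(0,1)$ is fixed so small that

$$\Delta+2\Lambda\gamma<\min\{r-r',\operatorname{dist}(\mathcal D,\partial\Omega)\},\qquad 2\gamma+4\lambda\Lambda\gamma\le\tfrac12. \tag{4}$$

Let $U_j$ be the connected open set of points joined to the origin in $\mathcal D$ by a curve shorter than $j\Delta$. Then $U_J=\mathcal D$ for $J\triangleq\lceil\ell/\Delta\rceil$, and each point of $U_j$ is reached within $U_j$ by a route of duration less than $\ell$. Let $U_j^+$ be the open $\Delta$-neighborhood of $U_j$.

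A *test* for stage $j$ is a route in $U_j$ with $\tau\le2\ell+1$ and $\sigma(\tau)\in B_{r'}$. The disagreement of two plants at that stage is

$$\delta_j(P,\tilde P)\triangleq\sup_{\text{tests }\sigma}|y^\sigma(\tau)-\sigma(\tau)|.$$

By the Arzelà–Ascoli theorem, there is a finite set $\mathcal N\subset\mathcal P$ such that every plant has mismatch at most $\bar d$ on $\overline\Omega$ with some member of $\mathcal N$. The controller maintains a set $\mathcal S$ of surviving models, initially $\mathcal N$. It discards models as in unfalsified control [16], and it enlarges a certified region as in safe exploration [17].

1. **Probing.** The inputs $0,\bar v\mathbf e_1,\dots,\bar v\mathbf e_n$, where the $\mathbf e_i$ are the coordinate vectors, are applied for time $\bar d$ each. Models that cannot explain the measurements with a disturbance bounded by $2\bar d$ are discarded. Then (3) is applied with any survivor until $|x|\le\bar d$.

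2. **Learning.** For $j=1,\dots,J$, the following is repeated while some $P,\tilde P\in\mathcal S$ and some test $\sigma$ satisfy $|y^\sigma(\tau)-\sigma(\tau)|>\eta$. The input (2) is applied, and the final state is measured. Every model whose undisturbed response from the origin misses this measurement by more than $3\Lambda\bar d$ is discarded. Then (3) is applied with any survivor until $|x|\le\bar d$.

3. **Path following.** A survivor $P$ is fixed, and (3) is applied until the next period begins. In each subsequent period, $v^{P,\bar x_d}$ is applied on $[0,T_0]$ and (3) is applied on $[T_0,T]$.

## V. Switched System Analysis

**Theorem 1.** *Under Assumptions 1–3, the following hold for all sufficiently small $\bar d>0$.*

*(I) If $\mathfrak h_{\mathbb C}$ contains no rank-one matrix, then $C^{-1}\bar d\le\mathcal E(\bar d)\le C\bar d$.*

*(II) If $\mathfrak h_{\mathbb C}$ contains a rank-one matrix but $\mathfrak h$ does not, then $\mathcal E(\bar d)\le C\bar d^{\alpha}$ for a constant $\alpha>0$. If the path is wide, then also $\mathcal E(\bar d)\ge C^{-1}\bar d^{\beta}$ for a constant $\beta<1$.*

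*(III) If $\mathfrak h$ contains a rank-one matrix and the path is wide, then $\mathcal E(\bar d)\ge C^{-1}$. This bound also holds for $\bar d=0$.*

*The upper bounds are attained by the controller in Section IV.*

The group $H$ is said to be of type I, II, or III accordingly. The proof uses four lemmas. The first holds for every $H$.

### A. From return errors to a change of coordinates

**Lemma 1.** *Let $U'$ be open with compact closure in $U_j$. If $\eta>0$ is sufficiently small and $\delta_j(P,\tilde P)\le\eta$, then there is a smooth map $h(x)=x+w(x)$ on $U'$ such that*

$$|Dh\,G-\tilde G\circ h|+|Dh\,f-\tilde f\circ h|\le C\eta, \tag{5}$$

$$\|w\|_{C^2(U')}\le C,\qquad \operatorname{dist}(I+Dw,H)\le C\eta,\qquad \sup_{U'\cap B_{r'}}|w|\le C\eta. \tag{6}$$

*Moreover, $|y^\sigma-h\circ\sigma|\le C\eta$ for every route in $U'$ of duration at most $\ell$.*

*Proof: Step 1.* Take two routes in $U_j$ of duration at most $\ell+1$ that end at the same point $x$. Append to both the same return curve, of duration less than $\ell$. This gives two tests with the same input on the return leg, and both responses end within $\eta$ of the origin. By Gronwall's inequality in reverse time, the responses differ by at most $2e^{\lambda\ell}\eta$ when the return leg begins.

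Cover $U_j$ by a sequence of balls contained in $U_j$ with radii at most $\eta$. For each ball, choose a route in $U_j$ to its center with duration less than $\ell$. Let $h_0(x)$ be the endpoint of the response for the first ball containing $x$. Then $h_0$ is bounded and Borel. Extending the chosen route by a segment to $x$ moves the response by at most $C\eta$. Hence

$$|y^\sigma(t)-h_0(\sigma(t))|\le C\eta \tag{7}$$

for all routes in $U_j$ of duration at most $\ell+1$. Such a route is itself a test if it ends in $B_{r'}$, so $|h_0(x)-x|\le C\eta$ on $U_j\cap B_{r'}$.

*Step 2.* Define $A_0\triangleq\tilde G(h_0)G^{-1}$ and $b_0\triangleq\tilde f(h_0)-A_0f$. By (2) and (7),

$$|\dot y^\sigma-b_0(\sigma)-A_0(\sigma)\dot\sigma|\le C\eta$$

almost everywhere. Apply this and (7) to a route that rests at $x$ for unit time. It follows that $|b_0(x)|\le C\eta$.

Now let $\rho$ be a Lipschitz curve in $U_j$ from $x$ to $x'$. If its length is at most one, it can be traversed at unit speed after a route to $x$. A longer curve can be cut into such pieces. Integrating the preceding inequality and using (7) gives

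$$\Big|h_0(x')-h_0(x)-\int_\rho A_0\,dx\Big|\le C_1\eta\,(1+\operatorname{len}\rho) \tag{8}$$

for a constant $C_1$.

*Step 3.* The constant term in (8) is removed by an infimum over curves, as in Mañé's action potential [18]. For each coordinate $i$, let

$$h_{1,i}(x)\triangleq\inf_\rho\Big\{h_{0,i}(\rho(0))+\Big(\int_\rho A_0\,dx\Big)_i+C_1\eta\operatorname{len}\rho\Big\},$$

where $\rho$ ranges over Lipschitz curves in $U_j$ that end at $x$. The constant curve and (8) show that $h_{0,i}-C_1\eta\le h_{1,i}\le h_{0,i}$. Appending a segment $[x,x']\subset U_j$, in either direction, gives

$$\Big|h_{1,i}(x')-h_{1,i}(x)-\Big(\int_{[x,x']}A_0\,dx\Big)_i\Big|\le C_1\eta|x'-x|.$$

Thus $h_1$ is locally $C$-Lipschitz, and so is $A_1\triangleq\tilde G(h_1)G^{-1}$. Since $|A_1-A_0|\le C\eta$ everywhere, the last inequality implies $|Dh_1-A_1|\le C\eta$ almost everywhere. The values of $A_1$ lie in $H$ because $H$ is a group.

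*Step 4.* On $U'$, let $h\triangleq h_1*\phi_\eta$, where $\phi_\eta$ is a standard mollifier of radius $\eta$. Then $|h-h_1|+|Dh-A_1|\le C\eta$. Furthermore,

$$D^2h=DA_1*\phi_\eta+(Dh_1-A_1)*D\phi_\eta$$

is bounded by $C$. These estimates, Step 1, and the bound on $b_0$ give all the claims. ∎

The next lemma propagates the smallness of $w$ away from the feedback region. Its proof is in the Appendix.

**Lemma 2.** *Let $H$ be of type I or II. Let $U'$ be a connected open set containing the origin, and let $K\subset U'$ be compact. There is $\alpha\in(0,1]$ such that every smooth $w$ satisfying (6) with $0<\eta\le1$ obeys*

$$|w|+|Dw|^2\le C\eta^\alpha\quad\text{on }K.$$

*For type I, one can take $\alpha=1$.*

### B. Safety and tracking

**Lemma 3.** *Let $H$ be of type I or II, and let $\bar d>0$ be sufficiently small. The controller in Section IV is safe, every excursion ends in $\mathcal F$, and learning terminates. For every closed-loop solution there is a map $w$, satisfying (6) on a fixed connected open set $U'\supset K_*$, such that*

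$$\limsup_{t\to\infty}|e(t)|\le C\eta+\max_\Gamma|w|. \tag{9}$$

*Proof:* Let $P^*\in\mathcal N$ approximate the true plant. While $x\in\overline\Omega$, the state follows $P^*$ with a disturbance bounded by $2\bar d$. The estimates below keep $x$ away from $\partial\Omega$, so this description remains valid. Assume $3\bar d\le\gamma$. The induction hypothesis at stage $j$ is that $P^*\in\mathcal S$ and

$$m\le6\lambda\Delta\ \text{ on }U_j\quad\text{for every pair of survivors.} \tag{10}$$

It implies $m\le\gamma$ on $U_j^+$.

*Excursions.* Assume the hypothesis. Let $\sigma$ be any route in $U_j^+$ of duration $\tau\le L$ that ends in $B_{r'}$. Apply (2) for a survivor $P$, starting from $|x|\le\bar d$. By Gronwall's inequality, the state stays within $3\Lambda\bar d$ of the undisturbed response of $P^*$, and that response stays within $\Lambda\gamma$ of $\sigma$. Hence $|x-\sigma|\le2\Lambda\gamma$. By (4), the state remains in $\Omega$ and ends in $\mathcal F$.

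The model $P^*$ is not discarded. At least one of $P$ and $\tilde P$ is discarded in each learning excursion, because their predictions differ by more than $7\Lambda\bar d$. Each stage therefore has finitely many excursions.

*Homing.* Since $B_{\min\{j\Delta,r\}}\subset U_j\subset B_{j\Delta}$, the set $U_j^+$ contains the closed ball of radius $|\sigma(\tau)|$ about the origin. The concentric ball of radius $|\sigma(\tau)|+2\Lambda\gamma$ lies in $\mathcal F$, and $m+2\bar d\le1/2$ on it by (4). Under (3), $\frac{d}{dt}|x|\le-1/2$ in this ball whenever $|x|\ge\bar d$. Thus homing reaches $\overline{B_{\bar d}}$ and keeps the state there.

*Induction.* During probing, $|x|\le C\bar d$. Each measured displacement, divided by $\bar d$, is within $C\bar d$ of $f(0)+G(0)v$ for every survivor. Thus $m(0)\le C\bar d$, which gives (10) for $j=1$. The first homing step is covered by the preceding paragraph with the constant route.

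For each $j$, fix a finite set $K_j\subset U_j$ that comes within $\Delta$ of every point of $U_j$. Fix also a connected open set $U_j'\supset K_j\cup\{0\}$ with compact closure in $U_j$, and require $K_*\subset U_J'$. When stage $j$ ends, all pairs of survivors satisfy $\delta_j\le\eta$. Lemmas 1 and 2 give

$$m\le C(\eta+|w|+|Dw|)\le C\eta^{\alpha/2}\le2\lambda\Delta\quad\text{on }K_j$$

for small $\bar d$. Every point of $U_{j+1}$ is within $2\Delta$ of $K_j$, so (10) holds at the next stage. Since $J$ is fixed, a single smallness condition on $\bar d$ covers all stages.

*Tracking.* Apply Lemma 1 on $U'\triangleq U_J'$ to the final model $P$ and to $\tilde P=P^*$. On $[0,T_0]$ it gives $|e|\le C\eta+|w(\bar x_d)|$. In particular, $|x|\le C\eta$ at time $T_0$. Homing restores $|x|\le\bar d$ within time $C\eta<T-T_0$, so the estimate repeats in every period. ∎

### C. Indistinguishable plants

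**Lemma 4.** *There is $\epsilon_*>0$ with the following property. Let $w:\mathbb R^n\to\mathbb R^n$ and $A:\mathbb R^n\to H$ be smooth, with $w=0$ on $\mathcal F$, $|Dw|\le1/2$, and $\|A-I\|_{C^1}\le\epsilon_*$. If*

$$|I+Dw-A|\le\bar d/\bar v\quad\text{on }\Omega, \tag{11}$$

*then $\mathcal E(\bar d)\ge\frac25\max_\Gamma|w|$.*

*Proof:* The map $h(x)=x+w(x)$ is a diffeomorphism of $\mathbb R^n$ with a 2-Lipschitz inverse, and it fixes $\mathcal F$ pointwise. For small $\epsilon_*$, both $(0,I)$ and $(0,A\circ h^{-1})$ belong to $\mathcal P$.

Take any safe controller and a closed-loop solution $(x,v)$ for the first plant with $d=0$. The curve $\tilde x\triangleq h(x)$ satisfies

$$\dot{\tilde x}=(A\circ h^{-1})(\tilde x)\,v+(Dh-A)(x)\,v.$$

By (11), the last term is an admissible disturbance. The curves $x$ and $\tilde x$ produce the same measurements, so $(\tilde x,v)$ is a closed-loop solution for the second plant. For $p\in\Gamma$,

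$$|w(p)|\le|w(x)|+\tfrac12|x-p|\le|\tilde x-p|+\tfrac32|x-p|.$$

The claim follows because $\bar x_d(t)=p$ at arbitrarily late times. ∎

*Proof of Theorem 1:* The upper bounds follow from (9) and Lemma 2 with $K=\Gamma$. The lower bounds follow from Lemma 4, with $\epsilon>0$ a small fixed constant.

(I) Let $\psi$ be a smooth vector field with compact support outside $\mathcal F$ that is nonzero at a point of $\Gamma$. Take $w=\epsilon\bar d\psi$ and $A=I$.

(III) Let $a\xi^T\in\mathfrak h$ with $a\ne0$ and $|\xi|=1$. Because $(a\xi^T)^2=(\xi^Ta)a\xi^T$, the subgroup $\{\exp(ta\xi^T)\}$ contains $I+sa\xi^T$ for all small real $s$. Choose $p\in\Gamma$ with $|\xi^Tp|>r$. Choose a smooth function $\varphi$ with compact support outside $[-r,r]$ and $\varphi(\xi^Tp)=1$. Take $w(x)=\epsilon a\varphi(\xi^Tx)$ and $A=I+Dw$. Then $A$ takes values in $H$, and (11) holds even for $\bar d=0$.

(II) Let $a\zeta^T\in\mathfrak h_{\mathbb C}$ have rank one. Since the path is wide, the factors can be rescaled so that $|a|=1$, $\xi\triangleq\operatorname{Re}\zeta$ is a unit vector, and $\xi^Tp>r$ for some $p\in\Gamma$. Fix $r_1\in(r,\xi^Tp)$ and $R$ with $\overline\Omega\subset B_R$. Define

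$$w_0(x)\triangleq\operatorname{Re}\big(za\,e^{k(\zeta^Tx-r_1)}\big),\qquad k\triangleq\frac{\ln(1/\bar d)}{3R},$$

where $z\in\mathbb C$ and $|z|=\epsilon\bar d$. Then $Dw_0\in\mathfrak h$ everywhere, $|w_0|\le\epsilon\bar d$ on $\overline{B_{r_1}}$, and $\|w_0\|_{C^2(B_R)}\le Ck^2\bar d^{2/3}$.

Fix a smooth cutoff $\chi$ with compact support in $B_R\setminus\mathcal F$ and equal to one on $\Omega\setminus B_{r_1}$. Take $w=\chi w_0$ and $A=\exp(\chi Dw_0)$. On $\Omega$,

$$|I+Dw-A|\le|w_0||\nabla\chi|+C|Dw_0|^2\le C\epsilon\bar d+Ck^4\bar d^{4/3}.$$

All hypotheses of Lemma 4 therefore hold for small $\bar d$. A suitable phase of $z$ gives $|w(p)|\ge\epsilon\bar d^{\beta}/\sqrt2$, where $\beta\triangleq1-(\xi^Tp-r_1)/(3R)<1$. ∎

*Remark 1.* Common actuator errors are classified as follows.

| Unknown state-dependent error | Group $H$ | Type |
|---|---|---|
| Speed | positive scalars | I |
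| Heading or attitude | $SO(n)$ | I |
| Speed and attitude, $n\ge3$ | scaled rotations | I |
| Speed and heading, $n=2$ | scaled rotations | II |
| Effectiveness of each axis | positive diagonal matrices | III |
| Arbitrary invertible gain | $GL(n,\mathbb R)$ | III |

For scaled rotations, $a\zeta^T\in\mathfrak h_{\mathbb C}$ means that $a\zeta^T+\zeta a^T$ is a multiple of $I$. For nonzero $a$ and $\zeta$, this matrix is nonzero and has rank at most two, which excludes $n\ge3$. For rotations alone it would have to vanish. For $n=2$, the pair $a=(1,-i)^T$, $\zeta=(1,i)^T$ satisfies the condition, while every nonzero member of $\mathfrak h$ is invertible.

*Remark 2.* The lower bound in (I) uses only the known plant $\dot x=v+d$. Uncertainty of type I therefore leaves the order of the error unchanged. For types I and II, any prescribed dwell time outside $\mathcal F$ is feasible once $\bar d$ is small enough. The constants and the smallness threshold depend on that dwell time.

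## VI. Planar Heading and Speed Errors

Identify $\mathbb R^2$ with $\mathbb C$, so that the scaled rotations form the group $\mathbb C\setminus\{0\}$. Suppose $\partial\Omega$ is smooth. Let $\omega$ be the harmonic measure of the feedback region, that is, the continuous function that equals one on $\mathcal F$, vanishes outside $\Omega$, and is harmonic in $\Omega\setminus\mathcal F$.

**Theorem 2.** *Under Assumptions 1–3, let $n=2$, let $H=\mathbb C\setminus\{0\}$, and let $\partial\Omega$ be smooth. Then*

$$\lim_{\bar d\to0^+}\frac{\ln\mathcal E(\bar d)}{\ln\bar d}=\min_{p\in\Gamma}\omega(p)\in(0,1).$$

*The path need not be wide.*

*Proof:* For small real $\theta$, let $\Omega_\theta$ be obtained by moving $\partial\Omega$ outward through the signed distance $\theta$. Let $\omega_\theta$ be the harmonic measure of $\overline{B_{r+\theta}}$ in $\Omega_\theta$. The domains $\Omega_\theta\setminus\overline{B_{r+\theta}}$ satisfy a uniform exterior disc condition. Barriers and the maximum principle therefore give $\omega_\theta\to\omega$ uniformly as $\theta\to0$. The constants below may depend on $\theta$.

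*Upper bound.* Take $\theta<0$, and apply Lemma 3 with $r'=r+\theta$ and $K_*=\overline{\Omega_\theta}$. Members of $H$ are complex linear, so (6) gives $|\bar\partial w|\le C\eta$. Subtracting the Cauchy transform of $\bar\partial w$ over $U'$ leaves a holomorphic function $u$ with $|u-w|\le C\eta$. This function is bounded by $C$ on $\overline{\Omega_\theta}$ and by $C\eta$ on $\overline{B_{r+\theta}}$. The two-constants theorem [19], which is the maximum principle for $\ln|u|$, yields $|u|\le C\eta^{\omega_\theta}$. By (9),

$$\mathcal E(\bar d)\le C\bar d^{\,\min_\Gamma\omega_\theta}.$$

*Lower bound.* The following case of the Ohsawa–Takegoshi theorem [20] is used. If $\varphi$ is subharmonic on a bounded plane domain and finite at $p$, then there is a holomorphic function $u$ with

$$u(p)=e^{\varphi(p)},\qquad\int|u|^2e^{-2\varphi}\le C,$$

where $C$ depends only on the diameter of the domain.

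Take $\theta>0$ and a point $p\in\Gamma$ that minimizes $\omega$. The function $\varphi\triangleq\omega_\theta\ln\bar d$ is subharmonic on $\Omega_\theta$. The weight $e^{-2\varphi}$ is at least one everywhere and equals $\bar d^{-2}$ on $B_{r+\theta}$. Cauchy's estimates give

$$\|u\|_{C^2(\Omega_{\theta/2})}\le C,\qquad |u|\le C\bar d\ \text{ on }\overline{B_{r+\theta/2}}.$$

Fix a smooth cutoff $\chi$ with compact support in $\Omega_{\theta/2}\setminus\mathcal F$ and equal to one on $\Omega\setminus B_{r+\theta/2}$. Take $w=\epsilon\chi u$ and $A=1+\epsilon\chi u'$. On $\Omega$, the left side of (11) equals $\epsilon|u||\nabla\chi|\le C\epsilon\bar d$. For small $\theta$ and a small fixed $\epsilon$, Lemma 4 gives

$$\mathcal E(\bar d)\ge\tfrac25\epsilon\,\bar d^{\,\omega_\theta(p)}.$$

Letting $\bar d\to0$ and then $\theta\to0$ in both bounds proves the limit. It lies in $(0,1)$ by the strong maximum principle. ∎

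### A. Example

Let $\mathcal F$ be the unit disc and let the desired path be the circle of radius two, as in the simulation in [1]. Connect the path radially to the origin, and let $\Omega=B_R$ with $R>2$. Then

$$\mathcal E(\bar d)=\bar d^{\,\ln(R/2)/\ln R+o(1)}.$$

The exponent is $1/2$ for $R=4$ and $3/4$ for $R=16$. Hence the accuracy on a fixed path improves when the agent may explore far beyond that path. For type I groups, by contrast, any connected open neighborhood of $\mathcal F\cup\Gamma$ already gives exponent one.

## VII. Test Trajectory Design

The argument in Lemma 3 bounds the number of learning excursions only by the size of $\mathcal N$, which can be exponential in a power of $1/\bar d$. A smaller family of tests gives a polynomial bound.

Fix an integer $N$. An input is called *simple* if it lasts at most $L$ and consists of at most $N$ constant pieces, except that one block of at most three consecutive pieces may be repeated up to $1/\eta$ times. A *simple test* for $P$ at stage $j$ is a route in $U_j^+$ that ends in $B_{r'}$ and whose input (2) is simple.

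**Theorem 3.** *Under Assumptions 1–3, let $H$ be of type I or II. There is $N$, independent of $\bar d$, such that the following holds for small $\bar d>0$ when learning uses simple tests in place of tests. The controller is safe, and learning takes at most $\bar d^{-C}$ excursions. The upper bounds in Theorem 1 and in the proof of Theorem 2 hold with $\bar d$ replaced by $\bar d\ln(1/\bar d)$.*

*Proof:* The excursion and homing estimates in Lemma 3 cover simple tests. For safety and accuracy, it therefore suffices to show that agreement within $\eta$ on all simple tests implies

$$\delta_j(P,\tilde P)\le C\eta\ln(1/\eta). \tag{12}$$

*Links.* Fix a small $s_0\le\Delta/8$. Let $0<|x'-x|\le s_0$ and $s\triangleq2|x'-x|$. For $|q|\le3/4$, apply the constant input $G(x)^{-1}(q-f(x))$ to $P$ for time $s$, starting at $x$. The velocity remains within $Cs\le1/4$ of $q$. The endpoint is thus $x+sq+sE(q)$, where $E$ is continuous and $|E|\le1/4$.

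By Brouwer's theorem, $q\mapsto(x'-x)/s-E(q)$ has a fixed point. The resulting trajectory from $x$ to $x'$ is called a *link*. It has speed at most one and stays within $\Delta/4$ of $x$. A link with equal endpoints is taken to be empty.

Let $V$ be the open $\Delta/2$-neighborhood of $U_j$. Each point of $V$ can be reached from the origin, and returned to it, by a bounded number of links in $U_j^+$. Each direction takes time at most $2\ell+1$. Between an outgoing chain and a return chain, insert a middle part of duration at most one. The middle part may be a rest, an initial part of a link, or an initial part of a cycle of at most three links repeated up to $1/\eta$ times. For large $N$, all such routes are simple tests.

Steps 1 and 2 of Lemma 1 apply to these routes, with links in place of segments. They produce Borel maps $h_0,A_0,b_0$ on $V$, with $|b_0|\le C\eta$ and with $|h_0(x)-x|\le C\eta$ on $V\cap B_{r'}$. They also give (8) for links and for these repeated cycles when the vertices lie in $U_j$. Applying (7) at the two ends of a link shows that

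$$|A_0(x)-A_0(x')|\le C(|x-x'|+\eta)\quad\text{for }x,x'\in V,\ |x-x'|\le s_0. \tag{13}$$

*Cycles.* Consider a cycle of at most three links, with vertices in $U_j$ and duration $\tau_c\le6s_0<1$. Then

$$\Big|\oint A_0\,dx\Big|\le C\eta\tau_c. \tag{14}$$

If $\tau_c\ge\eta$, this follows from (8) after $\lfloor1/\tau_c\rfloor$ repetitions. If $\tau_c<\eta$, it follows from (13).

*General tests.* Take a piece of an ordinary test $\sigma$ with duration at most $s_0$. Divide it into $2^k$ equal time intervals, join consecutive points by links, and let $I_k$ be the integral of $A_0$ along this chain.

The change caused by replacing one link with two is the difference of two cycle integrals, both closed by the same return link. Hence (14) gives $|I_{k+1}-I_k|\le C\eta$. For $k=\lceil\log_2(1/\eta)\rceil$, (13) shows that $I_k$ is within $C\eta$ of the integral along the piece of $\sigma$. By (8), $I_0$ is within $C\eta$ of the increment of $h_0$.

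Summing over a bounded number of pieces shows that $z\triangleq h_0\circ\sigma$ satisfies

$$\Big|z(t)-\int_0^t\big(\tilde f(z)+\tilde G(z)v^{P,\sigma}\big)\,dt'\Big|\le C\eta\ln(1/\eta).$$

Gronwall's inequality gives $|z-y^\sigma|\le C\eta\ln(1/\eta)$. Since $|z(\tau)-\sigma(\tau)|\le C\eta$, (12) follows.

*Counting.* Extend inputs by zero, and measure their distance by $\|v-v'\|_{L^1}+|\tau-\tau'|$. Predicted endpoints are $C$-Lipschitz in this distance. After an input has been used, all survivors agree on it within $6\Lambda\bar d$. Any later input separates two survivors by more than $7\Lambda\bar d$. The inputs used are therefore at least $\bar d/C$ apart.

A simple input is specified by one of finitely many patterns, a repetition count of at most $1/\eta$, and at most $N(n+1)$ bounded real parameters. Changing these parameters by $\epsilon$ changes the input by at most $C\epsilon/\eta^2$. A $\bar d/C$-separated family of simple inputs thus has at most $\bar d^{-C}$ members. ∎

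## VIII. Conclusion

For the systems considered, rank-one matrices in the Lie algebra of the gain group decide how accurately a wide path can be followed outside the feedback region. The error can be made to vanish with the disturbance exactly when there is no real rank-one matrix. It can be made proportional to the disturbance exactly when there is no complex one. For planar heading and speed errors in a smooth workspace, the exponent is a harmonic measure.

The exact exponent for other type II groups is not determined here. The constants can be large, and Theorem 3 bounds the number of excursions but not the computation needed to select them. Efficient selection rules and underactuated systems are left for further work.

## Appendix

*Proof of Lemma 2:* It suffices to prove a local estimate. For every sufficiently small fixed $s$ and every ball with $\overline{B_{4s}(x_0)}\subset U'$,

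$$\sup_{B_{2s}(x_0)}|w|\le C\mu^\kappa,\qquad \mu\triangleq\eta+\sup_{B_s(x_0)}|w|, \tag{15}$$

where $\kappa\in(0,1]$, and $\kappa=1$ for type I.

Indeed, $K\cup\{0\}$ lies in a compact connected subset of $U'$. Each point of that subset is joined to the origin by a bounded number of steps shorter than $s$ within the subset. Iterating (15) gives $|w|\le C\eta^\alpha$ on $B_s(x)$ for every $x\in K$. The derivative bound then follows from Landau's inequality on a ball,

$$\sup|Dw|^2\le C\,\|w\|_{C^2}\sup|w|. \tag{16}$$

If $\mu>s^2$, then (15) follows from the boundedness of $w$. Suppose $\mu\le s^2$, and define $u(z)\triangleq w(x_0+sz)/s$ on $\overline{B_4}$. Until $s$ is fixed, the constants below are independent of $s$. Since $|u|\le s$ on $B_1$ and $|D^2u|\le Cs$, Taylor's formula gives $\|u\|_{C^2(B_4)}\le Cs$.

Let $\Pi$ be the projection onto $\mathfrak h^\perp$ for the Frobenius inner product, extended complex linearly. For small matrices $Z$, define

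$$Q(Z)\triangleq\Pi\log(I+Z)=\Pi Z+O(|Z|^2).$$

Since $H$ is closed, $\log A\in\mathfrak h$ for every $A\in H$ near $I$. Hence (6) implies

$$|Q(Du)|\le C\eta. \tag{17}$$

*Type I.* The symbol $a\mapsto\Pi(a\zeta^T)$ is injective for every nonzero $\zeta\in\mathbb C^n$. For such operators, Smith's representation formula ([14]; see [15, (3.7)–(3.8)]) states that on $B_2$,

$$u(z)=(\mathbb Tu)(z)+\int_{B_2}\mathcal K(z,z')\,\Pi Du(z')\,dz',\qquad|\mathcal K(z,z')|\le C|z-z'|^{1-n}.$$

Here $\mathbb Tu$ is a Taylor polynomial averaged over $B_1$, and it is bounded by $C\sup_{B_1}|u|$. By (16) and (17),

$$\sup_{B_2}|\Pi Du|\le C\eta+C\sup_{B_2}|Du|^2\le C\eta+Cs\sup_{B_2}|u|.$$

For small $s$, the last term can be absorbed. This gives $\sup_{B_2}|u|\le C(\eta+\sup_{B_1}|u|)$, and (15) follows with $\kappa=1$.

*Type II.* The map $u$ is compared with an analytic map. Since $\mathfrak h$ has no rank-one matrix, $|\Pi(a\xi^T)|\ge C^{-1}|a||\xi|$ for real $a$ and $\xi$. Plancherel's theorem gives

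$$\|Dq\|_{L^2}\le C\|\Pi Dq\|_{L^2},\qquad q\in W_0^{1,2}(B_4). \tag{18}$$

Thus the equation $\operatorname{div}\Pi Dq=\operatorname{div}Z$ has a unique weak solution $q=\mathcal RZ$ with zero boundary values. The Schauder estimate for constant-coefficient Legendre–Hadamard systems [21, Ch. 5] states that $\mathcal R$ is bounded from $C^{0,1/2}(\overline{B_4})$ to $C^{1,1/2}(\overline{B_4})$.

Uniform analyticity is obtained by Angenent's parameter method [22]. Fix a smooth cutoff $\chi$ with compact support in $B_4$ and equal to one on $\overline{B_2}$. For small $t\in\mathbb C^n$, let $M_t\triangleq I+t\nabla\chi^T$, and consider

$$\mathcal R\Big[\det(M_t)\,Q\big(D(u+q)M_t^{-1}\big)M_t^{-T}\Big]=0, \tag{19}$$

where $q\in C^{1,1/2}$ has zero boundary values. Because $C^{0,1/2}$ is a Banach algebra, the left side is holomorphic in $(t,u,q)$ near zero in the complexified spaces. It vanishes at zero, and its derivative in $q$ there is the identity.

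By the implicit function theorem, there are fixed $\epsilon_1,\epsilon_2>0$ such that, for $|t|<\epsilon_1$ and small $s$, equation (19) has a unique solution $q_t$ of norm less than $\epsilon_2$. This solution is holomorphic in $t$, and $\|q_0\|_{C^{1,1/2}}\le Cs$. Set $\varphi_t\triangleq u+q_t$. Then $\varphi_0$ is real by uniqueness, and $\operatorname{div}Q(D\varphi_0)=0$.

Decrease $\epsilon_1$ so that $z\mapsto z+t\chi(z)$ is a diffeomorphism of $B_4$ for real $|t|<\epsilon_1$. Its Jacobian is $M_t$. Changing variables in the weak equation shows that $\varphi_0(z+t\chi(z))-u(z)$ solves (19). This solution has norm at most $Cs<\epsilon_2$, so uniqueness gives

$$\varphi_0(z+t)=\varphi_t(z),\qquad|z|\le2.$$

Consequently, along each diameter of $B_2$, the map $\varphi_0$ extends holomorphically to the complex $\epsilon_1$-neighborhood of $[-2,2]$, with bound $C$. Applying the two-constants theorem to this neighborhood, slit along $[-1,1]$, gives

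$$\sup_{B_2}|\varphi_0|\le C\Big(\sup_{B_1}|\varphi_0|\Big)^{\kappa'} \tag{20}$$

for a fixed $\kappa'\in(0,1)$.

It remains to estimate $q_0=\varphi_0-u$. Testing the equation for $\varphi_0$ against $q_0$ and using (17) yields

$$\int_{B_4}\big(Q(D\varphi_0)-Q(Du)\big):Dq_0\le C\eta\|Dq_0\|_{L^2}.$$

The difference in parentheses is within $Cs|Dq_0|$ of $\Pi Dq_0$. For small $s$, (18) therefore gives $\|Dq_0\|_{L^2}\le C\eta$. Poincaré's inequality and the Lipschitz bound on $q_0$ then imply $\sup|q_0|\le C\eta^{2/(n+2)}$. Together with (20), this proves (15) with $\kappa=2\kappa'/(n+2)$. ∎
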